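\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}

\title{How Much Non-determinism Does Man Need\\ to Escape the Lion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Rado's \emph{Lion and Man} game, a computable winning strategy for Man must be able to respond to one trajectory of Lion in several ways. We ask how many. The players have equal speeds and computable starting points, and Man observes the past and present positions of Lion with any finite precision. In every convex body of dimension at least two, the least possible number of responses up to time $T$ has order $T^2$. In a plane convex body $S$ it is asymptotic to $\pi T^2/\area(S)$, provided that Man starts nearer than Lion to a certain point of $S$. When the boundary of $S$ is smooth with positive curvature, we find the constant for all starting positions, in terms of the curve shortening flow. No single strategy has quadratic growth: a computable non-decreasing function $g$ eventually bounds the number of responses of some computable winning strategy if and only if $\sum T/g(T)<\infty$. The same results hold for the number of continuous pieces of a deterministic winning strategy.
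\end{abstract}

\section{Introduction}

\subsection{Background}

Two points, Pursuer (the lion) and Evader (the man), move in a closed disk with speed at most $1$. Pursuer wins if they ever coincide. Besicovitch showed that Evader can escape forever (see \cite{littlewood}). She runs along a sequence of segments, each perpendicular to her current radius, and of the two possible directions she takes one that leads away from Pursuer. The lengths of the segments have an infinite sum, while their squares have a small sum.

The choice of direction is discontinuous, and this cannot be repaired. Bollob\'as, Leader and Walters \cite[Theorem 7]{blw} proved that no winning strategy for Evader is continuous as a map from trajectories to trajectories. They let Pursuer run straight to a point $z$ and use Brouwer's theorem to find a $z$ at which Evader arrives at the same moment.

Ibragimov, Khoussainov and Pauly \cite{ikp} studied the game from the viewpoint of computable analysis. They replaced the two cases of Besicovitch by overlapping ones and obtained a computable \emph{non-deterministic} winning strategy. Its behaviour depends on the approximations through which the position of Pursuer is presented. They asked whether non-determinism can be avoided. For strategies that map trajectories to trajectories, the theorem of \cite{blw} shows that it cannot, because computable functions are continuous.

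We ask \emph{how much} non-determinism is needed. Fix a trajectory of Pursuer, vary its presentation, and count the different trajectories of Evader that result up to time $T$. The theorem of \cite{blw} says that the count must sometimes be at least $2$. The strategy of \cite{ikp} has steps of length of order $1/i$, so it makes exponentially many two-way choices before time $T$. Better step lengths reduce the number of choices to $O(T^2)$, which bounds the count only by $2^{O(T^2)}$.

There is a parallel question for deterministic strategies: into how many continuous pieces can a winning strategy be cut, up to time $T$? For general functions this number is the \emph{cardinal of discontinuity}, which Ziegler \cite{ziegler} uses to bound the discrete advice needed for a computation. We know of no earlier work on either count in a pursuit game, beyond \cite{blw} and \cite{ikp}. Quantitative studies such as \cite{alonso} concern the time that Pursuer needs to come within a given distance of Evader.

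Our proofs borrow several ideas. The use of Brouwer's theorem on straight runs comes from \cite{blw}. The positions that our Pursuer aims for generalise those of the radial strategy in discrete time, as in Sgall \cite{sgall}, and we describe them through projections onto convex sets, a tool also used in \cite{ikp}. Our way of accumulating discontinuities is related to the witnesses of discontinuity in \cite{ziegler}, where the device of counting degenerate cases to give advice also appears. Rounding $d$ numbers with only $d+1$ possible outcomes, by means of shifted grids, is known from \cite{hoza,rounding}. Finally, Kohn and Serfaty \cite{ks} obtained the curve shortening flow from a game of Spencer \cite{spencer} in which one player picks a line and the other picks a direction on it. The step along a level curve that we use in Section~\ref{sec:plane} is theirs.

\subsection{Contributions}

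The arena is a convex body $S\subset\R^n$ with $n\ge2$, and the starting points are distinct and computable. We write $w(T)$ for the least number of responses of a computable winning strategy up to time $T$, and $a(T)$ for the least number of continuous pieces of a deterministic one. Precise definitions follow in Section~\ref{sec:defs}.

\smallskip\noindent
{\bf 1}. In Section~\ref{sec:lower} we prove that $w(T)$ and $a(T)$ are at least $T^2/R^2$, where $R$ is the largest distance from the starting point of Pursuer to a point of $S$ (Theorem~\ref{thm:lower}). Evader may watch Pursuer all the time, and her trajectories need not be polygonal. The difficulty is that Pursuer must provoke a discontinuity without giving up any ground that he has gained. A localised fixed point argument achieves this.

\smallskip\noindent
{\bf 2}. In Section~\ref{sec:upper} we construct strategies in which each measurement adds at most one response. It follows that $w(T)$ and $a(T)$ are $\Theta(T^2)$. We then determine the computable non-decreasing bounds $g$ that a single strategy can meet for all large $T$. They are exactly those with $\sum T/g(T)<\infty$ (Theorem~\ref{thm:series}). For example, $T^2\log^2T$ responses suffice and $T^2\log T$ do not.

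\smallskip\noindent
{\bf 3}. In Section~\ref{sec:plane} we find the leading constant in the plane. If the boundary is smooth with positive curvature, the constant is given by the arrival time of the curve shortening flow (Theorem~\ref{thm:plane}). For an arbitrary plane convex body $S$ there is a point $c$ such that
\[
w(T)\sim a(T)\sim \frac{\pi T^2}{\area(S)}
\]
whenever Evader starts nearer to $c$ than Pursuer does (Corollary~\ref{cor:area}).

\subsection{Strategies and their costs}\label{sec:defs}

A \emph{convex body} is a compact convex set with non-empty interior. Pursuer and Evader start at distinct computable points $P_0,E_0\in S$. A \emph{trajectory} of a player is a $1$-Lipschitz map $[0,\infty)\to S$ that begins at that player's starting point. We use $x$ for Pursuer and $y$ for Evader. Trajectories carry the metrisable topology of uniform convergence on bounded intervals. We write $y|_T$ for the restriction of $y$ to $[0,T]$, and $\|\cdot\|_T$ for the supremum norm on $[0,T]$. The nearest point projection onto a compact convex set $F$ is denoted by $\pr_F$. For computable analysis we refer to \cite{weihrauch}.

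\begin{definition}
A \emph{strategy} $\Sigma$ assigns to each trajectory $x$ of Pursuer a non-empty set $\Sigma(x)$ of trajectories of Evader, called \emph{responses}, so that for every $t$ the set $\{y|_t: y\in\Sigma(x)\}$ depends only on $x|_t$. A \emph{play} is a pair $(x,y)$ with $y\in\Sigma(x)$. The strategy is \emph{winning} if $x(t)\ne y(t)$ for all plays and all $t$. It is \emph{deterministic} if every $x$ has exactly one response.
\end{definition}

\begin{definition}
A \emph{name} of a trajectory $x$ is a map $\phi:\Q_{\ge0}\times\mathbb N\to\Q^n$ with $|\phi(s,k)-x(s)|<2^{-k}$ for all $s,k$. Consider an oracle machine which, given any name $\phi$ of a trajectory of Pursuer, computes a name of a trajectory $y^\phi$ of Evader, and which on input $(t,k)$ queries $\phi$ only at times $s\le t$. Then
\[
\Sigma(x)=\{y^\phi:\phi\text{ is a name of }x\}
\]
is called a \emph{computable} (non-deterministic) strategy.
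\end{definition}

This is indeed a strategy: if $x|_t=x'|_t$, every name of $x$ agrees with some name of $x'$ at all times $s\le t$. The strategy of \cite{ikp} is of this kind. Note that the machine reads positions of Pursuer, and has no access to his instantaneous velocity.

\begin{definition}
For a computable strategy $\Sigma$, put
\[
\cost_\Sigma(T)=\sup_x\ \#\{y|_T:y\in\Sigma(x)\}.
\]
For a deterministic strategy $\Sigma$, let $\cost_\Sigma(T)$ be the least number of classes in a partition of the trajectories of Pursuer such that $x\mapsto\Sigma(x)|_T$ is continuous on each class. Let $w(T)$ and $a(T)$ be the minima of $\cost_\Sigma(T)$ over computable and over deterministic winning strategies, respectively.
\end{definition}

Costs lie in $\{1,2,\dots,\infty\}$, are non-decreasing in $T$, and equal $1$ at $T=0$. A strategy of both kinds has cost $1$ in both senses. The classes of a partition need not be measurable. The strategies in the definition of $w(T)$ and $a(T)$ may depend on $T$, but they must win forever.

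\section{The branching phenomenon}\label{sec:lower}

Throughout this section $\Sigma$ is a winning strategy which is computable or deterministic, and $\cost=\cost_\Sigma$.

\subsection{Rich histories}

The first lemma lets us treat the two kinds of strategy together.

\begin{lemma}\label{lem:gauge}
Let $T\ge0$. To each play $(x,y)$ and each $\delta>0$ one can assign an open neighbourhood $O_T(x,y,\delta)$ of $x$ with the following property. If plays $(x_i,y_i)$, numbers $\delta_i>0$ $(0\le i\le N)$ and a trajectory $\bar x$ satisfy
\begin{equation}\label{eq:rich}
\bar x\in\bigcap_{i=0}^N O_T(x_i,y_i,\delta_i),\qquad
\|y_i-y_j\|_T\ge\delta_i+\delta_j\quad(i\ne j),
\end{equation}
then $\cost(T)>N$.
\end{lemma}

\begin{proof}
Suppose that $\Sigma$ is computable. Take a name $\phi$ of $x$ with $y^\phi=y$, a finite $\delta/4$-dense set of rational times $t$ in $[0,T]$, and $k$ with $2^{-k}<\delta/4$. On the inputs $(t,k)$ the machine makes finitely many queries. Let $O_T(x,y,\delta)$ be the open set of trajectories for which the answers of $\phi$ to these queries are valid. Each such trajectory has a name that gives the same answers, and hence a response $y'$ with $\|y'-y\|_T<\delta$. So \eqref{eq:rich} gives $N+1$ responses to $\bar x$ that differ on $[0,T]$.

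Suppose that $\Sigma$ is deterministic. We may assume that $\cost(T)$ is finite. Fix an optimal partition and a metric on trajectories. Choose $r>0$ such that every $x'$ in the class of $x$ at distance less than $2r$ from $x$ satisfies $\|\Sigma(x')-y\|_T<\delta$. Let $O_T(x,y,\delta)$ be the open ball of radius $r$ about $x$. Under \eqref{eq:rich}, the distance between $x_i$ and $x_j$ is less than twice the larger of their radii. If they were in one class, we would have $\|y_i-y_j\|_T<\max(\delta_i,\delta_j)$. So there are at least $N+1$ classes.
\end{proof}

In all lower bound arguments we let Pursuer move in the whole of $\R^n$. To do so, replace $\Sigma$ by $x\mapsto\Sigma(\pr_S\circ x)$, and replace the sets $O_T$ by their preimages under $x\mapsto\pr_S\circ x$. This makes sense because $\pr_S$ is $1$-Lipschitz. The new strategy is winning because $\pr_S$ fixes $S$, and \eqref{eq:rich} still implies that the original cost exceeds $N$. By the Arzel\`a--Ascoli theorem, the enlarged space of trajectories is compact.

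A \emph{position} is a pair $(P,E)\in\R^n\times S$ with $P\neq E$. A \emph{history} of length $t$ is the restriction of a play to $[0,t]$. By the definition of a strategy, every trajectory of Pursuer that extends his part of a history belongs to a play that extends the whole history.

\begin{definition}
A history $h$ is \emph{$(N,T)$-rich} if its length is less than $T$ and, for every $\epsilon>0$, condition \eqref{eq:rich} can be satisfied with all $\delta_i<\epsilon$, with all plays $(x_i,y_i)$ extending $h$, and with $\bar x$ extending the part of Pursuer in $h$.
\end{definition}

Every history of length less than $T$ is $(0,T)$-rich. If an extension of $h$ is $(N,T)$-rich, then so is $h$. If any history is $(N,T)$-rich, then $\cost(T)>N$.

Let $h$ have length $t$ and end in the position $(P,E)$. For each $z\in\R^n$ fix an extension $h_z$ of $h$, of length $t+|z-P|$, in which Pursuer runs straight from $P$ to $z$. Let $Y(z)$ be the point where Evader ends in $h_z$. Then
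\begin{equation}\label{eq:Y}
Y(z)\in S,\qquad Y(z)\ne z,\qquad |Y(z)-E|\le|z-P|.
\end{equation}
A jump of $Y$ increases richness, whichever side of the jump is rich.

\begin{lemma}\label{lem:jump}
Let $z_k\to z$ and $\inf_k|Y(z_k)-Y(z)|>0$. If $h_z$ is $(N,T)$-rich, or if all $h_{z_k}$ are, then $h$ is $(N+1,T)$-rich.
\end{lemma}

\begin{proof}
Let the infimum be $3\gamma$, and assume that $|z_k-z|\le\gamma$ for all $k$. The lengths of $h_z$ and $h_{z_k}$ differ by at most $\gamma$, and the smaller one is less than $T$. Comparing the positions of Evader at that time, we see that
\begin{equation}\label{eq:apart}
\|y-y'\|_T\ge2\gamma
\end{equation}
whenever a play $(x,y)$ extends $h_z$ and a play $(x',y')$ extends $h_{z_k}$. Fix $0<\epsilon\le\gamma$.

Suppose that $h_z$ is rich, and take witnesses $\bar x$ and $(x_i,y_i,\delta_i)$ for $\epsilon$. Let $\bar x_k$ follow $h_{z_k}$ to its end, at time $t_k$, and put $\bar x_k(s)=z_k+\bar x(s)-\bar x(t_k)$ for $s\ge t_k$. Then $\bar x_k\to\bar x$. So for a large $k$ the trajectory $\bar x_k$ lies in all the sets $O_T(x_i,y_i,\delta_i)$. Add to the family a play $(\bar x_k,y')$ extending $h_{z_k}$, with the number $\epsilon/2$. By \eqref{eq:apart}, the enlarged family satisfies \eqref{eq:rich} with the common point $\bar x_k$.

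Suppose that all $h_{z_k}$ are rich, and take for each $k$ a family of witnesses for $\epsilon$ with common point $\bar x_k$. Along a subsequence, $\bar x_k$ converges to a trajectory $\bar x$, which extends the part of Pursuer in $h_z$. Take a play $(\bar x,y)$ extending $h_z$. For some $k$ we have $\bar x_k\in O_T(\bar x,y,\epsilon/2)$. Add $(\bar x,y,\epsilon/2)$ to the $k$-th family and use \eqref{eq:apart} again.
\end{proof}

\subsection{Finding a jump without losing ground}

We measure the progress of Pursuer as follows.

\begin{definition}
A \emph{potential} is a $C^1$ function $u:D\to[0,\infty)$ on a convex body $D\supseteq S$, which vanishes on $\partial D$ and satisfies $u(r)>\min(u(p),u(q))$ whenever $r$ lies strictly between distinct points $p,q$. A \emph{chain} is a sequence $p_0,\dots,p_M$ in $D$ such that
\[
\ip{\nabla u(p_{i-1})}{p_i-p_{i-1}}\le0\qquad(1\le i\le M).
\]
\end{definition}

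Fix a potential. It has a unique maximum point on each non-empty compact convex subset of $D$. Let $c$ be its maximum point on $D$. For $0\le s\le u(c)$ the set $D_s=\{u\ge s\}$ is compact and convex, and for $s<u(c)$ it is the closure of the open set $\{u>s\}$. Hence $D_s$ depends continuously on $s$ in the Hausdorff metric.

For a position $(P,E)$, put
\[
H(P,E)=\{p:\ip{p-P}{E-P}\ge0\},
\]
and let $\tp(P,E)$ be the maximum point of $u$ on $D\cap H(P,E)$. The map $\tp$ is continuous. Indeed, if $(P_k,E_k)\to(P,E)$, then every limit point of $\tp(P_k,E_k)$ lies in $D\cap H(P,E)$, and its value is at least that of any point of $D\cap\operatorname{int}H(P,E)$. The latter set contains $E$, and so is dense in $D\cap H(P,E)$.

For the next two lemmas assume that $c\notin\operatorname{int}H(P,E)$. Put $V=u(\tp(P,E))$, and let $F_s$ be the convex hull of $D_s\cup\{P\}$ for $0\le s\le V$. The set $D_V$ misses $\operatorname{int}H(P,E)$, since a common point could be moved slightly towards $c$ to give a value above $V$. Therefore
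\begin{equation}\label{eq:behind}
\ip{z-P}{E-P}\le0\qquad\text{for all }z\in F_V.
\end{equation}
Let $q\in\R^n$ and $z=\pr_{F_s}(q)$. Since $P\in F_s$, we have $\ip{z-P}{q-z}\ge0$. Squaring $q-E=(z-P)+\big((q-z)-(E-P)\big)$ now gives
\begin{equation}\label{eq:proj}
|q-E|^2\ge|z-P|^2-2\ip{z-P}{E-P}.
\end{equation}

Call a position $(z,q)$ a \emph{successor} of $(P,E)$ if $|q-E|\le|z-P|$ and $z=\pr_{F_s}(q)$ for some $s\in[0,V]$. By \eqref{eq:behind}, $(P,E)$ is a successor of itself.

\begin{lemma}\label{lem:succ}
Let $(z,q)$ be a successor of $(P,E)$, and put $p=\tp(P,E)$ and $p'=\tp(z,q)$. Then $p,p'$ is a chain, and
\[
|P-z|+|z-p'|\le|P-p|+|p-p'|.
\]
\end{lemma}

\begin{proof}
If $z=P$, then $q=E$ and $p'=p$. Otherwise $z=(1-\lambda)P+\lambda r$ with $r\in D_s$ and $0<\lambda\le1$. The hyperplane that bounds $H(z,q)$ supports $F_s$ at $z$, so it contains $r$. The open set $\{u>s\}$ lies in $F_s$, so it misses $H(z,q)$. Hence $r=p'$. Thus $z$ lies on the segment from $P$ to $p'$, and the inequality is the triangle inequality.

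By \eqref{eq:proj} we have $z\in H(P,E)$, and therefore $p'\in H(P,E)$. As $p$ maximises $u$ on the convex set $D\cap H(P,E)$, we get $\ip{\nabla u(p)}{p'-p}\le0$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $Y$ satisfy \eqref{eq:Y}. Let $G\subseteq\R^n$ be a closed set containing $P$, such that the restriction of $Y$ to $G$ is continuous. Then $G$ has a boundary point $z$ for which $(z,Y(z))$ is a successor of $(P,E)$.
\end{lemma}

\begin{proof}
Extend $Y|_G$ continuously to $\R^n$ by Tietze's theorem. Project the value at each $z$ onto the closed ball with centre $E$ and radius $|z-P|-\dist(z,G)\ge0$. The resulting map $\hat Y$ is continuous, agrees with $Y$ on $G$, and satisfies $|\hat Y(z)-E|<|z-P|$ outside $G$.

For $\eta>0$ put $s_\eta(z)=V\min(1,\dist(z,G)/\eta)$. The map
\[
z\longmapsto \pr_{F_{s_\eta(z)}}\big(\hat Y(z)\big)
\]
is continuous and sends $F_0$ to itself. By Brouwer's theorem it has a fixed point $z_\eta$.

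If $z_\eta\in G$, then $s_\eta(z_\eta)=0$ and $Y(z_\eta)\in S\subseteq F_0$. So $z_\eta=Y(z_\eta)$, contrary to \eqref{eq:Y}. If $\dist(z_\eta,G)\ge\eta$, then $z_\eta\in F_V$. So \eqref{eq:behind} and \eqref{eq:proj} give $|\hat Y(z_\eta)-E|\ge|z_\eta-P|$, which is also impossible. Hence $0<\dist(z_\eta,G)<\eta$.

Let $\eta\to0$ along a sequence for which $z_\eta\to z$ and $s_\eta(z_\eta)\to s$. Then $z\in\partial G$ and $z=\pr_{F_s}(Y(z))$.
\end{proof}

We can now bound the time during which the cost stays small.

\begin{proposition}\label{prop:chain}
Let $h$ be a history of length $t$ ending in $(P,E)$. Let $T_1,\dots,T_M\ge0$ satisfy $\cost(T_N)\le N$ for each $N$. For every potential there is a chain $p_0,\dots,p_M$ with $p_0=\tp(P,E)$ such that, for all $N\le M$,
\begin{equation}\label{eq:chain}
T_N\le t+|P-p_0|+\sum_{i=1}^N|p_i-p_{i-1}|.
\end{equation}
\end{proposition}

\begin{proof}
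We prove a stronger statement by induction on $M$, for all histories at once: if $T_0,\dots,T_M\ge0$ and $h$ is not $(N,T_N)$-rich for any $0\le N\le M$, then some chain starting at $\tp(P,E)$ satisfies \eqref{eq:chain} for $0\le N\le M$. The proposition follows by taking $T_0=0$.

The hypothesis for $N=0$ says that $T_0\le t$. So \eqref{eq:chain} always holds for $N=0$, which settles the case $M=0$.

Let $M\ge1$, and suppose that there is no such chain. If $c\in\operatorname{int}H(P,E)$, then $p_0=c$, and we replace $h$ by $h_c$. This preserves the hypothesis, the point $p_0$ and the number $t+|P-p_0|$. So we may assume that $c\notin\operatorname{int}H(P,E)$.

Let $\Omega$ be the set of positions $(z,q)$ for which there is \emph{no} chain $p_1,\dots,p_M$ with $p_1=\tp(z,q)$ and
\[
T_N\le t+|P-z|+|z-p_1|+\sum_{i=2}^N|p_i-p_{i-1}|\qquad(1\le N\le M).
\]
The chains with $M$ terms form a compact set and $\tp$ is continuous, so $\Omega$ is open in the set of positions. It contains every successor of $(P,E)$. Otherwise, by Lemma~\ref{lem:succ}, we could put $p_0$ in front of such a chain and obtain \eqref{eq:chain}.

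Put $Z=\{z:(z,Y(z))\in\Omega\}$, and note that $P\in Z$. For $z\in Z$, apply the induction hypothesis to $h_z$ and the list $T_1,\dots,T_M$. It shows that $h_z$ is $(N-1,T_N)$-rich for some $1\le N\le M$. We claim that
\[
z_k\to z\ \text{ implies }\ Y(z_k)\to Y(z),\qquad\text{if $z\in Z$ or if all $z_k\in Z$.}
\]
If not, pass to a subsequence on which $|Y(z_k)-Y(z)|$ is bounded away from $0$ and, in the second case, the index $N$ is constant. Lemma~\ref{lem:jump} makes $h$ an $(N,T_N)$-rich history, contrary to the hypothesis.

The first case of the claim shows that $Z$ is open. The second shows, by a diagonal argument, that the restriction of $Y$ to the closure $G$ of $Z$ is continuous. Lemma~\ref{lem:fixed} gives a point $z\in\partial G$ for which $(z,Y(z))$ is a successor. Then $z\in Z\subseteq\operatorname{int}G$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $S$ lies in the ball of radius $R$ about $P_0$. Every winning strategy that is computable or deterministic satisfies
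\[
\cost(T)\ge\frac{T^2}{R^2}\quad\text{for all }T,
\qquad\text{and}\qquad
\int_0^\infty\frac{T\,dT}{\cost(T)}\le2R^2.
\]
\end{theorem}

\begin{proof}
Use the potential $u(p)=(R^2-|p-P_0|^2)/2$ on that ball, and the history of length $0$. Then $p_0=P_0$. For a chain, put $\ell_i=|p_i-p_{i-1}|$. The chain condition gives $|p_i-P_0|^2\ge|p_{i-1}-P_0|^2+\ell_i^2$, so $\sum\ell_i^2\le R^2$. Inequality \eqref{eq:chain} reads $T_N\le\ell_1+\dots+\ell_N$.

If $\cost(T)=M<\infty$, take $T_M=T$ and $T_N=0$ for $N<M$. The Cauchy--Schwarz inequality gives $T\le R\sqrt M$.

For general $T_1,\dots,T_M$ as in Proposition~\ref{prop:chain}, Hardy's inequality gives
\[
\sum_{N=1}^M\Big(\frac{T_N}{N}\Big)^2\le\sum_{N=1}^M\Big(\frac{\ell_1+\dots+\ell_N}{N}\Big)^2\le4\sum_{i=1}^M\ell_i^2\le4R^2.
\]
Hence the numbers $\tau_N=\sup\{T:\cost(T)\le N\}$ satisfy $\sum(\tau_N/N)^2\le4R^2$. Since $1/k=\sum_{N\ge k}1/(N(N+1))$, we obtain
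\[
\int_0^\infty\frac{T\,dT}{\cost(T)}=\sum_{N\ge1}\frac1{N(N+1)}\int_0^{\tau_N}T\,dT\le2R^2.\qedhere
\]
\end{proof}

In the unit disk with Pursuer at the centre, the first bound excludes cost $1$ for $T>1$. This is the obstruction found in \cite{blw}. We used computability only through the finiteness of the set of queries, so the bounds also hold for machines with an arbitrary additional oracle.

\section{Constructing economical winning strategies}\label{sec:upper}

\subsection{One extra response for each measurement}

\begin{definition}
A \emph{plan} consists of the following computable data:
\begin{enumerate}
\item times $0=t_0\le t_1\le t_2\le\cdots$ tending to infinity;
\item for each $i\ge1$, a rational tolerance $\delta_i>0$ and a \emph{measurement} $\xi_i(x)$, which is a rational polynomial in the coordinates of $x(t_1),\dots,x(t_i)$;
\item an algorithm that computes the motion of Evader on $[t_i,t_{i+1}]$ from rational \emph{readings} $r_1,\dots,r_i$.
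\end{enumerate}
The plan is \emph{safe} if, whenever $|r_i-\xi_i(x)|\le\delta_i$ for all $i$, these motions form a trajectory of Evader with $y(t)\neq x(t)$ for all $t$.
\end{definition}

It is essential that the times and the measurements do not depend on the readings. This allows us to use the shifted grids of \cite{hoza,rounding} one coordinate at a time.

\begin{lemma}\label{lem:plan}
Given a safe plan, let $N(T)$ be the number of $i\ge1$ with $t_i<T$. There are a computable winning strategy and a deterministic winning strategy, both of cost at most $N(T)+1$ for all $T$. For the deterministic one, the map $x\mapsto y|_T$ is even computable on each of the classes.
\end{lemma}

\begin{proof}
We define finite lists of \emph{records} $(r_1,\dots,r_i)$, starting with the empty record. Suppose that the records of length $i-1$ are numbered $0,\dots,L-1$. Put $\eta_i=\delta_i/(2L)$, and give record number $j$ the grid $\eta_i(j+L\Z)$. These grids have spacing $\delta_i/2$, and they partition $\eta_i\Z$. As $S$ is bounded, we can compute an integer $B_i$ with $|\xi_i|+\delta_i\le B_i$. The records of length $i$ are obtained by appending to each record the points of its grid in $[-B_i,B_i]$.

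\smallskip\noindent
{\bf The computable strategy}. The machine approximates $\xi_i(x)$ by a rational number, with error less than $\eta_i/2$, using a fixed procedure that queries only times $\le t_i$. This is possible because $x$ is $1$-Lipschitz. It rounds the result down to the grid of its current record and so obtains $r_i$. Then $|r_i-\xi_i(x)|\le\delta_i$.

On input $(t,k)$ the machine searches for an $i$ such that $t_{i+1}>t-2^{-k-1}$, and $i=0$ or $t_i<t$. It computes $r_1,\dots,r_i$ and outputs $y(\min(t,t_{i+1}))$ with error less than $2^{-k-1}$. This defines a computable winning strategy.

Fix $x$. For every name of $x$, the approximation to $\xi_i(x)$ lies in the same open interval of length $\eta_i$. This interval contains at most one point of $\eta_i\Z$, and that point belongs to the grid of just one record. So at most one record of length $i-1$ can be continued in two ways, and all the others in only one way. By induction, at most $N+1$ records of length $N$ arise from names of $x$. The record of length $N(T)$ determines $y|_T$.

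\smallskip\noindent
{\bf The deterministic strategy}. Round down the exact value $\xi_i(x)$ instead. Put $N=N(T)$, and classify $x$ by the number $m$ of indices $1\le i\le N$ with $\xi_i(x)\in\eta_i\Z$. There are at most $N+1$ classes. Given $m$ and a name of $x$, wait until $\xi_i(x)\notin\eta_i\Z$ has been confirmed for $N-m$ indices. The other values are then known to be multiples of the respective $\eta_i$, and can be identified exactly. So $r_1,\dots,r_N$, and with them $y|_T$, are computable and locally constant on each class.
\end{proof}

\subsection{Games in convex bodies}

We shall use the following consequence of the triangle inequality. Suppose that, from a position $(P,E)$, Evader runs straight to $E'$ at unit speed, and that
\begin{equation}\label{eq:safe}
|P-E'|\ge|E-E'|+d.
\end{equation}
Then the players remain at distance at least $d$ during the run. In particular, Evader can begin by running to any point $Q\in S$ with $|Q-E_0|<|Q-P_0|$. There are rational interior points of $S$ with this property.

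The next lemma is the strategy of Besicovitch written as a plan; compare \cite{ikp}.

\begin{lemma}\label{lem:besicovitch}
Let $(\Delta_i)$ be a computable sequence of positive rationals with $\sum\Delta_i=\infty$ and $\sum\Delta_i^2\le r^2$. Suppose that at a computable time Evader is at a rational point $Q$, the ball of radius $r$ about $Q$ lies in $S$, and Pursuer is at distance at least a given positive rational. Then Evader can continue by a safe plan that consists of steps of durations $\Delta_1,\Delta_2,\dots$, with two measurements at the start of each step. The measurements and tolerances do not depend on $Q$.
\end{lemma}

\begin{proof}
Evader stays in the plane through $Q$ parallel to the first two coordinate axes. Consider a step of duration $\Delta$ from the position $(P,E)$, where $|P-E|\ge d$ for a known rational $d>0$. Evader computes a unit vector $e$ parallel to this plane and orthogonal to $E-Q$. At the first step $e$ is a fixed vector, and afterwards $E\ne Q$.

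She measures the first two coordinates of $P$ with tolerance $d^2/(16\Delta)$. From these she estimates $\ip{P-E}{e}$ to within $d^2/(4\Delta)$. After changing the sign of $e$ if the estimate is positive, she has $\ip{P-E}{e}\le d^2/(4\Delta)$. She runs to $E'=E+\Delta e$. Then $|P-E'|^2\ge\Delta^2+d^2/2$, so \eqref{eq:safe} holds with a positive rational computed from $d$ and $\Delta$ alone. This number serves as $d$ for the next step. Finally, $|E'-Q|^2=|E-Q|^2+\Delta^2$, so Evader never leaves the ball.
\end{proof}

\begin{corollary}\label{cor:order}
In every convex body of dimension at least $2$, both $w(T)$ and $a(T)$ are $\Theta(T^2)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound let $T$ be a positive integer, and let Evader run to a fixed point $Q$ as above. Use Lemma~\ref{lem:besicovitch} with $N=\lceil2T^2/r^2\rceil$ steps of duration $T/N$, followed by a sufficiently small rational multiple of the sequence $(1/i)$. Then apply Lemma~\ref{lem:plan}.
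\end{proof}

By the last assertion of Lemma~\ref{lem:plan}, this says that $2\log_2T+O(1)$ bits of advice in the sense of \cite{ziegler} are necessary and sufficient to compute a suitable deterministic winning strategy up to time $T$. We now turn to strategies that must serve for all $T$ at once.

\begin{theorem}\label{thm:series}
Let $S$ be a convex body of dimension at least $2$, and let $g$ be a computable non-decreasing function from positive integers to positive integers. The following are equivalent.
\begin{enumerate}
\item $\sum_{T\ge1}T/g(T)<\infty$.
\item Some computable winning strategy has $\cost(T)\le g(T)$ for all large integers $T$.
\item Some deterministic winning strategy has $\cost(T)\le g(T)$ for all large integers $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (2) or (3), the interval $[T-1,T]$ contributes at least $(T-1)/g(T)$ to the integral in Theorem~\ref{thm:lower} for large $T$. This gives (1).

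Assume (1), and put $G_j=g(2^j)$. Since $g$ is non-decreasing, $\sum4^j/G_j<\infty$. Define
\[
\mu_j=\min_{k\ge j}2^{j-k}G_k,\qquad m_j=\lceil\mu_j/8\rceil.
\]
There is an integer $C$ with $G_k\ge4^k/C$ for all $k$, so the minimum exists and is computable from $j$. Moreover,
\[
\sum_j\frac{4^j}{m_j}\le8\sum_j\sum_{k\ge j}\frac{2^{j+k}}{G_k}\le16\sum_k\frac{4^k}{G_k}<\infty.
\]

Evader runs to a point $Q$ as above, with a ball of radius $r$ about it in $S$, and starts a clock when she arrives. Choose $j_0$ with $\sum_{j\ge j_0}4^j/m_j\le r^2/2$. For $j\ge j_0$, divide the clock interval $[2^j,2^{j+1}]$ into $m_j$ equal steps. Divide $[0,2^{j_0}]$ into so many equal steps that the squares of their durations sum to at most $r^2/2$. Lemma~\ref{lem:besicovitch} gives a safe plan. For $2^j\le T<2^{j+1}$ we have
\[
N(T)+1\le O(1)+2\sum_{i\le j}m_i\le O(j+1)+\frac14\sum_{i\le j}2^{i-j}G_j\le O(j+1)+\frac{G_j}2.
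\]
For large $j$ this is at most $G_j\le g(T)$. Lemma~\ref{lem:plan} gives (2) and (3).
\end{proof}

\section{Pursuit and evasion in the plane}\label{sec:plane}

From now on $n=2$. Call a convex body \emph{smooth} if its boundary is a $C^\infty$ curve with positive curvature. We need two known results about a smooth body $D$.

The first is the theorem of Gage and Hamilton \cite{gh}. Parametrise $\partial D$ by $\theta\in\R/2\pi\Z$, and move each point along the inner normal with speed equal to the curvature. This flow $\Phi(\theta,t)$ exists and is smooth for $0\le t<\area(D)/2\pi$. The curves keep positive curvature, and at time $\area(D)/2\pi$ they shrink to a point $c$.

Thus $\Phi$ is a diffeomorphism onto $D\setminus\{c\}$. We write $p\mapsto(\theta(p),u(p))$ for its inverse, and put $u(c)=\area(D)/2\pi$. The function $u$ is the \emph{arrival time} of $D$. Since the motion is normal, the gradients $\nabla\theta$ and $\nabla u$ are non-zero and orthogonal on $D\setminus\{c\}$.

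The second result, due to Huisken \cite{huisken}, is that $u$ is $C^2$ also at $c$; see also \cite{ks}.

A level curve with unit tangent $e$ has curvature $-\nabla^2u[e,e]/|\nabla u|$ and moves with speed $1/|\nabla u|$. Hence
\begin{equation}\label{eq:pde}
\nabla^2u(p)[e,e]=-1\qquad\text{whenever }|e|=1\text{ and }\ip{\nabla u(p)}{e}=0.
\end{equation}
At $p=c$ this follows by continuity, because each level curve has tangents in all directions. The level curves are strictly convex, so $u$ is a potential if $D\supseteq S$. When $E_0\in D$ we put
\[
U_D=\max\{u(p):p\in D,\ |p-E_0|\le|p-P_0|\}>0.
\]

\begin{theorem}\label{thm:plane}
Let $S$ be a smooth plane convex body. For all distinct computable starting points,
\[
\lim_{T\to\infty}\frac{w(T)}{T^2}=\lim_{T\to\infty}\frac{a(T)}{T^2}=\frac1{2U_S}.
\]
\end{theorem}

For the disk of radius $R$ about the origin, $u(p)=(R^2-|p|^2)/2$. So the limit is $1/R^2$ if $|E_0|\le|P_0|$. It is $4/(3R^2)$ if Pursuer starts at the centre and Evader on the boundary.

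We prove the two inequalities separately, in a form that also applies to arenas with corners.

\subsection{What Pursuer can force}

\begin{proposition}\label{prop:planelower}
If $D\supseteq S$ is smooth, then $\liminf w(T)/T^2$ and $\liminf a(T)/T^2$ are at least $1/(2U_D)$.
\end{proposition}

\begin{proof}
Let $u$ be the arrival time of $D$, and fix $\epsilon>0$. The constants below may depend on $\epsilon$, $D$ and the starting points, but not on the strategy or on $T$.

\smallskip\noindent
{\bf Step 1}. We show that every chain satisfies
\begin{equation}\label{eq:length}
\sum_{i=1}^M|p_i-p_{i-1}|\le(1+\epsilon)\sqrt{2Mu(p_0)}+O(1).
\end{equation}
Consider the compact set of pairs $p,q\in D$ with $\ip{\nabla u(p)}{q-p}\le0$, and write $\delta=u(p)-u(q)$. If $p\ne q$, then $\delta>0$. This is clear for $p=c$, and otherwise it follows from the strict convexity of the level curve through $p$. With $e=(q-p)/|q-p|$, Taylor's formula gives
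\[
\frac{\delta}{|q-p|^2}=\frac{-\ip{\nabla u(p)}{e}}{|q-p|}-\frac12\nabla^2u(p)[e,e]+o(1)
\]
uniformly as $|q-p|\to0$. The first term on the right is non-negative. Take a sequence of pairs with $|q-p|\to0$, along which the left side is bounded and $p$ and $e$ converge. In the limit $\ip{\nabla u(p)}{e}=0$, so by \eqref{eq:pde} the second term tends to $1/2$.

Hence $|q-p|\le(1+\epsilon)\sqrt{2\delta}$ whenever $|q-p|$ is small enough. For the remaining pairs, $\delta$ is bounded away from $0$. So there is a constant $C$ such that
\[
|q-p|\le(1+\epsilon)\sqrt{2\delta}+C\delta
\]
for all pairs. Along a chain the numbers $\delta$ sum to at most $u(p_0)$, and the Cauchy--Schwarz inequality gives \eqref{eq:length}.

\smallskip\noindent
{\bf Step 2}. We show that every winning strategy has a history of length $O(1)$ whose final position satisfies $u(\tp(P,E))\le U_D+\epsilon$.

Choose coordinates with $P_0=(-b,0)$ and $E_0=(b,0)$, where $b>0$, and write $p^{(1)},p^{(2)}$ for the coordinates of a point $p$. Let $0<\gamma<\min(1,b/3)$, and divide time into rounds of duration $\gamma^2$. Pursuer waits during the first round. If the displacement of Evader in a round is $(\alpha,\beta)$, then in the next round Pursuer moves by
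\[
\big(\max(|\alpha|,\gamma^4),\ (1-\gamma^2)\beta\big).
\]
This vector has length at most $\gamma^2$. We stop at the end of the first round in which $P^{(1)}\ge-3\gamma$ is achieved. This takes at most $b/\gamma^4+2$ rounds, and then $P^{(1)}\le-2\gamma$.

Pursuer has answered every displacement except the last one. Therefore
\[
P^{(1)}+E^{(1)}\ge-\gamma^2,\qquad |E^{(2)}-P^{(2)}|\le\gamma^2(1+\operatorname{diam}D).
\]
The first inequality gives $E^{(1)}-P^{(1)}\ge3\gamma$. It follows that every $p\in D\cap H(P,E)$ has $p^{(1)}\ge-C'\gamma$, where $C'$ depends only on $D$. Since $U_D$ is the maximum of $u$ on $D\cap\{p^{(1)}\ge0\}$, a small fixed $\gamma$ gives the required history.

\smallskip
Now let a computable or deterministic winning strategy have $\cost(T)=M<\infty$. Apply Proposition~\ref{prop:chain} to the history of Step 2, with $T_M=T$ and $T_N=0$ for $N<M$. By \eqref{eq:length},
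\[
T\le(1+\epsilon)\sqrt{2M(U_D+\epsilon)}+O(1).
\]
As $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\subsection{What Evader can achieve}

Evader will step along the level curves of $u$. Measuring both coordinates of Pursuer at each step would lose a factor of $2$, so at most steps she measures only his coordinate $\theta$.

\begin{proposition}\label{prop:planeupper}
Let $D\subseteq S$ be smooth, with arrival time $u$. Let $Q\in\operatorname{int}D$ satisfy $|Q-E_0|<|Q-P_0|$. Then $\limsup w(T)/T^2$ and $\limsup a(T)/T^2$ are at most $1/(2u(Q))$.
\end{proposition}

\begin{proof}
By continuity we may assume that $Q$ is rational and $Q\ne c$. Fix $0<\epsilon<u(Q)/2$, and let $K=\{\epsilon\le u\le u(Q)\}$. Choose $\rho>0$ so that the closed $8\rho$-neighbourhood $K^+$ of $K$ lies in $\operatorname{int}D\setminus\{c\}$, and a real branch of $\theta$ varies by less than $1$ on each closed disk of radius $8\rho$ centred in $K$. Within such a disk, differences of $\theta$ are understood as numbers in $(-1,1)$. Put $e(p)=\nabla\theta(p)/|\nabla\theta(p)|$.

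By monotonicity it suffices to consider large integers $T$. Put
\[
N=\Big\lceil\frac{T^2}{2u(Q)-4\epsilon}\Big\rceil,\qquad\Delta=\frac TN.
\]
Then $\Delta\to0$ as $T\to\infty$, and $N\Delta^2/2\le u(Q)-2\epsilon$.

\smallskip\noindent
{\bf Step 1}. We first examine a single move. Let $E\in K$ and $\sigma=\pm1$, and let $e'$ be a unit vector with $|e'-e(E)|\le\Delta^2$. By \eqref{eq:pde},
\begin{equation}\label{eq:step}
u(E+\sigma\Delta e')=u(E)-\Delta^2/2+O(\Delta^3),
\end{equation}
uniformly in $E$. Since $N\Delta^3=O(\Delta)$, for large $T$ any sequence of at most $N$ such moves from $Q$ ends in $K$. The segments traversed lie in $D$ by convexity.

We claim that for large $T$ and each $d>0$ there is $0<d'\le\min(d,\Delta^2)$ with the following property. If $E\in K$ and $d\le|P-E|\le8\rho$, and
\begin{equation}\label{eq:side}
\sigma\big(\theta(P)-\theta(E)\big)\le d',\qquad|e'-e(E)|\le d',
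\end{equation}
then $|P-(E+\sigma\Delta e')|\ge\Delta+d'$.

If there is no such $d'$, compactness gives $\sigma$, $E\in K$ and $P$ with $0<|P-E|\le8\rho$ such that $\sigma(\theta(P)-\theta(E))\le0$ and $|P-E-\sigma\Delta e(E)|\le\Delta$. The last inequality says that $\sigma\ip{P-E}{e(E)}\ge|P-E|^2/(2\Delta)$. If $C$ bounds the Hessian of $\theta$ on $K^+$, then
\[
\sigma\big(\theta(P)-\theta(E)\big)\ge\Big(\frac{\min_K|\nabla\theta|}{2\Delta}-C\Big)|P-E|^2.
\]
For large $T$ this is positive, a contradiction. The claim is proved.

Put $d_0=\min(\rho,\,|Q-P_0|-|Q-E_0|)$, and obtain $d_{i+1}$ from $d_i$ by the claim, for $0\le i<N$.

\smallskip\noindent
{\bf Step 2}. We describe the plan. Evader runs to $Q$, and the following $T$ units of time are divided into $N$ steps of duration $\Delta$. The steps are grouped into blocks of $\lfloor\rho/\Delta\rfloor$ steps, where the last block may be shorter. There are $O(T)$ blocks, each of duration at most $\rho$.

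Let $\delta>0$ be a small rational, depending on $T$. Choose a rational polynomial $f$ with
\[
\big|f(p,p')-\sin(\theta(p')-\theta(p))\big|\le\delta\qquad(p,p'\in K^+).
\]
At the starting time $s$ of a block, Evader measures both coordinates of $x(s)$. At the starting time $t$ of each step of the block, she measures $f(x(s),x(t))$. All tolerances are $\delta$, and she rounds each reading to a multiple of $\delta$ before using it. We take $\delta$ so small that she learns $x(s)$ to within $\rho$. She maintains the condition that after $i$ steps she is at a rational point of $K$, at distance at least $d_i$ from Pursuer.

If her estimate of $x(s)$ is more than $4\rho$ away from her, she stands still for the whole block. The distance between the players then stays at least $2\rho$.

Otherwise $|x(s)-y(s)|\le5\rho$. During the block both players stay within $6\rho$ of $y(s)$, and within $7\rho$ of each other. In particular $|\theta(x(t))-\theta(x(s))|<1$, so this difference can be recovered from its sine. If $\delta$ is small enough, the readings therefore determine $\theta(x(t))-\theta(y(t))$ to within $d_N$. Evader takes $\sigma=1$ if her estimate of this number is non-positive, and $\sigma=-1$ otherwise. She picks a rational unit vector $e'$ within $d_N$ of $e(y(t))$, and moves by $\sigma\Delta e'$. If $i$ steps have been completed, \eqref{eq:side} holds with $d'=d_{i+1}$. By \eqref{eq:safe} the distance stays at least $d_{i+1}$ during the move, and by \eqref{eq:step} the move ends in $K$.

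There are only finitely many sequences of rounded readings. So all these decisions form a finite table, and no computability assumption on $D$ is needed. After the $N$ steps Evader continues by Lemma~\ref{lem:besicovitch}, with $r=\rho$ and a positive rational below $d_N$ as the bound on the distance.

This is a safe plan with at most $N+O(T)$ measurements before time $T$. By Lemma~\ref{lem:plan}, both $w(T)$ and $a(T)$ are at most $T^2/(2u(Q)-4\epsilon)+O(T)$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Apply both propositions with $D=S$. The interior points of $S$ that are strictly nearer to $E_0$ than to $P_0$ are dense in the set over which $U_S$ is the maximum. So $u(Q)$ can be taken arbitrarily close to $U_S$.
\end{proof}

\begin{corollary}\label{cor:area}
Let $S$ be any plane convex body. For all distinct computable starting points, $w(T)$ and $a(T)$ are at least $(1-o(1))\pi T^2/\area(S)$. There is a point $c\in S$, depending only on $S$, such that
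\[
w(T)\sim a(T)\sim\frac{\pi T^2}{\area(S)}\qquad\text{whenever }|E_0-c|<|P_0-c|.
\]
\end{corollary}

\begin{proof}
A plane convex body can be approximated in area by smooth ones, both from outside and from inside. For smooth $D\supseteq S$ we have $U_D\le\area(D)/2\pi$. So Proposition~\ref{prop:planelower} gives the lower bound.

Take smooth $D_k\subseteq S$ with $\area(D_k)\to\area(S)$, and let $c_k$ be the point to which $\partial D_k$ shrinks. Passing to a subsequence, assume that $c_k\to c$. If $|E_0-c|<|P_0-c|$, the same inequality holds for $c_k$ when $k$ is large. Proposition~\ref{prop:planeupper}, with $D=D_k$ and $Q=c_k$, then bounds both upper limits by $\pi/\area(D_k)$.
\end{proof}

\subsection{Higher dimensions: what is the constant?}

In dimension at least $3$ we know the order of growth and the series test, but we have not determined the constant.

\begin{question}
Do $w(T)/T^2$ and $a(T)/T^2$ have a common limit for every convex body in $\R^n$ and all distinct computable starting points?
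\end{question}

Evader may now choose among many tangent directions, and she should prefer the flattest one. This suggests replacing the curve shortening flow by the flow whose speed is the smallest principal curvature. Proposition~\ref{prop:chain} is available in every dimension. The upper bound seems to need a new idea, since our proof relies on a coordinate $\theta$ whose gradient points along the direction of the steps. In higher dimensions a field of directions need not admit such a coordinate, even locally, and we do not know whether one measurement for each step is enough.

\end{document}
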